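\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gen}{\mathcal{E}_{gen}}

\title{A Derivative-Free Proof of the Uniform Stability\\ of Moreau Envelope-$\A$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial losses are non-smooth, which obstructs the usual stability analysis of gradient methods. \citet{xiao24} addressed this with the algorithm Moreau envelope-$\A$ (ME-$\A$), and bounded its generalization gap by $\mathcal O(T^q/n)$ for weakly convex Lipschitz losses. We give a short, self-contained proof of their theorem that uses neither the envelope function nor any derivative. Replacing a training example and moving the proximal center both add a Lipschitz function to the inner objective. One comparison of two minimizers therefore controls both effects, and the theorem follows from the triangle inequality and a scalar product bound. The same proof gives the best possible exponent $q$.
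\end{abstract}

\section{Introduction}

When a neural network is trained against adversarial examples, its robust test accuracy often falls while its training accuracy is still rising \citep{rice}. Uniform stability offers one explanation. The maximum that defines the adversarial loss destroys smoothness, and the stability bounds for stochastic gradient descent (SGD) acquire a term that does not vanish as the sample size $n$ grows \citep{xing,xiao22}.

\citet{xiao24} designed ME-$\A$ to remove this term. Each of its $T$ rounds approximately minimizes the empirical risk plus $\frac p2\|w-u\|^2$, and then moves the center $u$ toward the result. Their main result, Theorem 4.7, concerns an $L$-Lipschitz, $l$-weakly convex loss with $p>l$. Let $\beta=\max\{p,pl/(p-l)\}$ and let $\varepsilon(\A)$ be the error of the inner solver. For stepsizes $\alpha_t\le c/t$ and $q=\beta c<1$, the theorem bounds the generalization gap by
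\begin{equation}\label{eq:source}
\gen\le\mathcal O\bigg(\frac{2L^2T^q}{\min\{l,p-l\}\,n}+\frac{2Lp\,\varepsilon(\A)\,T^q}{\beta}\bigg),
\end{equation}
and the second term can be dropped when $\varepsilon(\A)=\mathcal O(1/((p-l)n))$.

Their proof treats the outer loop as gradient descent on a Moreau envelope. It computes the gradient of the envelope, bounds its curvature and proves that it is smooth. It then bounds the effect of one example on the inner minimizer by a separate argument.

We observe that this last argument can do all the work. Moving the center changes the inner objective by an affine function, so it is a Lipschitz perturbation, just like replacing an example. The observation has two consequences.

\begin{enumerate}
\item \textbf{A Simpler Proof.} We prove \eqref{eq:source} with no additional assumption, with explicit constants, and with $\max\{l,p-l\}$ in the denominator. The argument is one lemma and two short steps, given in Appendices \ref{app:lemma} and \ref{app:main}. Table \ref{tab} shows what has been removed.
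\item \textbf{The Optimal Exponent.} The proof works unchanged for every positive $q\ge c\,pl/(p-l)$. A one-dimensional example, which the proof does not use, rules out all smaller exponents.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:source}.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Ingredient & \citet{xiao24} & This paper\\
\midrule
Gradient formula for the envelope & Lemma A.1(2) & not needed\\
Jacobian of the minimizer, curvature of the envelope & Lemma A.1(3) & not needed\\
Smoothness of the envelope & Lemma A.1(4) & not needed\\
Sensitivity of the inner minimizer & Lemma A.2 & Lemma \ref{lem}\\
Conditioning on, and optimizing, a time $t_0$ & Appendix A.4 & not needed\\
Solution of the recursion & sum of products & one product\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Uniform Stability.} Comparing two strongly convex objectives at each other's minimizers is the classical way to prove stability of regularized risk minimization \citep{bousquet,shalev}. For general Lipschitz perturbations it is a standard tool of sensitivity analysis \citep[Section 4.4]{bonnans}. Lemma \ref{lem} is an instance of this argument, and we claim no novelty for the technique. Our contribution is to show that it replaces all the envelope calculus in the analysis of ME-$\A$.

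\paragraph{Smooth Cases.} Tracking the distance between two runs through a recursion follows \citet{hardt}. \citet{richards} showed that, for gradient descent on smooth losses, the growth of this distance is governed by the weak convexity parameter. \citet{niko} obtained $\mathcal O(T^q/n)$ bounds for arbitrary data-independent batch schedules without assuming a bounded loss. They and \citet{zhang} also proved non-convex lower bounds, and our example is in the same spirit.

\paragraph{Proximal Methods.} ME-$\A$ is a relaxed inexact proximal point iteration, of the type studied by \citet{rock} and \citet{eckstein}. Lipschitz dependence of a proximal point on its center goes back to \citet{moreau}, and its weakly convex version is standard. Dependence on the data at a fixed center was treated for weakly convex losses by \citet[Theorem 4.1]{davis} and \citet[Lemma 3.1]{deng}. \citet{zhou} studied the stability of Lookahead, which has the same averaging step.

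\paragraph{Non-Smooth Cases.} \citet{bassily} determined the stability of SGD for convex non-smooth losses. ME-$\A$, its averaging form and the bound \eqref{eq:source} are due to \citet{xiao24}, following a preliminary version of the algorithm \citep{smoothed}. We are not aware of a later simplification of their proof.

\section{Preliminaries of Stability Analysis}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\mathcal D$, and let $h(w;z)$ be a loss. Write $R_S(w)=\frac1n\sum_i h(w;z_i)$ and $R_{\mathcal D}(w)=\E_{z\sim\mathcal D}\,h(w;z)$. The generalization gap of a randomized algorithm $A$ is
\[
\gen=\E_{S,A}\big[R_{\mathcal D}(A(S))-R_S(A(S))\big],
\]
where, as usual, the expectations are assumed to exist. Two datasets are \emph{neighbors} if they differ in at most one position.

\paragraph{Hypothesis Class.} The domain $W\subseteq\mathbb R^d$ is nonempty, closed and convex, and may be unbounded. For every $z$, the function $h(\cdot;z)$ is $L$-Lipschitz on $W$ and $l$-weakly convex, meaning that $h(\cdot;z)+\frac l2\|\cdot\|^2$ is convex. The case $l=0$ is the convex case. These assumptions hold throughout.

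\paragraph{Adversarial Loss.} Both properties are preserved by pointwise maxima. The class therefore contains $\max_{\|z'-z\|\le\epsilon}g(w;z')$ whenever $g$ is $L$-Lipschitz and $l$-smooth in $w$.

\paragraph{Stability Implies Generalization.} Suppose that $\E\|A(S)-A(S')\|\le\delta$ for all neighbors $S,S'$, under some coupling of the two runs. Then $|\E[h(A(S);z)-h(A(S');z)]|\le L\delta$ for every $z$, that is, $A$ is $L\delta$-\emph{uniformly stable}. It follows that
\begin{equation}\label{eq:gen}
|\gen|\le L\delta
\end{equation}
\citep{bousquet,hardt}. Indeed, let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Since $A(S^{(i)})$ is independent of $z_i$, we have $\gen=\frac1n\sum_i\E[h(A(S^{(i)});z_i)-h(A(S);z_i)]$.

\paragraph{Quadratic Growth.} A continuous $\mu$-strongly convex function $F$ on $W$ has a unique minimizer $x$, and
\begin{equation}\label{eq:growth}
F(y)-F(x)\ge\tfrac\mu2\|y-x\|^2\qquad\text{for all }y\in W.
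\end{equation}
For the inequality, write $0\le F(x+s(y-x))-F(x)\le s(F(y)-F(x))-\frac\mu2s(1-s)\|y-x\|^2$, divide by $s$, and let $s\downarrow0$.

\section{Moreau Envelope-$\A$}

We state the estimate for the inner problem first, followed by the convex and weakly convex bounds. The proofs are in Appendix \ref{app}.

\subsection{Inner Problem}

Fix $p>l$ and define
\[
K(w,u;S)=R_S(w)+\frac p2\|w-u\|^2,\qquad w(u;S)=\operatorname*{arg\,min}_{w\in W}K(w,u;S).
\]
The function $K(\cdot,u;S)$ is $(p-l)$-strongly convex, so $w(u;S)$ is well defined.

\begin{lemma}[Joint Stability of Inner Minimization]\label{lem}
For all neighbors $S,S'$ and all centers $u,u'$,
\[
(p-l)\,\|w(u;S)-w(u';S')\|\le p\,\|u-u'\|+\frac{2L}{n}.
\]
\end{lemma}

\subsection{Uniform Stability of Moreau Envelope-$\A$}

ME-$\A$ starts from a point $u^0\in W$ chosen independently of the data. In round $t=1,\dots,T$, it runs the solver $\A$ on $K(\cdot,u^{t-1};S)$, obtains $w^t\in W$, and sets
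\begin{equation}\label{eq:update}
u^t=(1-p\alpha_t)\,u^{t-1}+p\alpha_t\,w^t,\qquad 0\le\alpha_t\le1/p.
\end{equation}
The output is $u^T$. All that we require of the solver is
\begin{equation}\label{eq:inner}
\E\|w^t-w(u^{t-1};S)\|\le\varepsilon(\A)\qquad\text{for every $S$ and $t$}.
\end{equation}
This is the accuracy assumption of \citet{xiao24}, needed here only in expectation. The solver may be randomized and may use warm starts.

\begin{theorem}[Convex Case]\label{thm:convex}
If $l=0$, then
\[
|\gen|\le L\Big(\frac{2L}{n}+2p\,\varepsilon(\A)\Big)\sum_{t=1}^T\alpha_t.
\]
\end{theorem}

This recovers Theorem 4.5 of \citet{xiao24}.

\subsection{Non-convex Case}

Put
\[
\gamma=\frac{pl}{p-l},\qquad\beta=\max\{p,\gamma\}=\frac{p\,\max\{l,p-l\}}{p-l}.
\]

\begin{theorem}[Weakly Convex Case]\label{thm:main}
Let $0<c\le1/\beta$, and run ME-$\A$ for $T\ge1$ rounds with $\alpha_t\le c/t$. For every $q>0$ with $q\ge\gamma c$,
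\begin{equation}\label{eq:general}
|\gen|\le\frac{(1+q)\,c}{q}\bigg(\frac{2L^2p}{(p-l)\,n}+2Lp\,\varepsilon(\A)\bigg)T^q.
\end{equation}
In particular, for $q=\beta c$,
\begin{equation}\label{eq:main}
|\gen|\le\frac{4L^2T^q}{\max\{l,p-l\}\,n}+\frac{4Lp\,\varepsilon(\A)\,T^q}{\beta}.
\end{equation}
If also $\varepsilon(\A)\le CL/((p-l)n)$, this is at most $4(1+C)L^2T^q/(\max\{l,p-l\}\,n)$. The same bounds hold for the uniform stability of ME-$\A$.
\end{theorem}

\paragraph{Remark.} Inequality \eqref{eq:main} and the sentence after it give both assertions of Theorem 4.7 of \citet{xiao24}. If $p>2l>0$, then $\gamma<\beta$, and the choice $q=\gamma c$ improves their exponent. No further improvement is possible, even with exact inner solves.

\begin{proposition}[Optimality of the Exponent]\label{prop}
Let $L>0$, $p>l>0$, $0<c\le1/\beta$ and $\alpha_t=c/t$. There are a bounded one-dimensional loss in the hypothesis class, a distribution and a starting point such that ME-$\A$ with $\varepsilon(\A)=0$ satisfies
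\[
\gen\ge\frac{L^2}{8\,l\,n}\big((T+1)^{\gamma c}-1\big)
\]
for every $T$ and all sufficiently large $n$. Hence no bound $\mathcal O(T^q/n)$ with $q<\gamma c$ holds uniformly in $T$ and $n$.
\end{proposition}

\section{Comparison with the Existing Proof}

\paragraph{Envelope Calculus.} \citet{xiao24} obtain the smoothness of the envelope by differentiating $w(u;S)$ and using the Hessian of $h$. For a non-smooth loss these need not exist, so one must appeal to the general theory of Moreau envelopes. Even with that theory quoted, a separate lemma on the data is still needed. Here that lemma is the only one, and letting the center vary adds a single affine term to its proof. Since only function values are compared, non-smoothness and constraints need no special treatment.

\paragraph{Stepsize and Exponent.} The statement of their Theorem 4.7 assumes $\alpha_t\le1/(\beta t)$ and sets $q=\beta c<1$ without defining $c$. The recursion in its proof is computed with $\alpha_t\le c/t$, which is the reading used in \eqref{eq:source}. Two stronger readings are possible, and our results decide both.

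First, one may ask for some $q<1$ at the endpoint $\alpha_t=1/(\beta t)$. Theorem \ref{thm:main} provides it when $p>2l$. When $p\le2l$ we have $\gamma c=1$, and Proposition \ref{prop} shows that it does not exist.

Second, the end of their proof resets the exponent to $q=\beta c/(1+\beta c)$. Whenever this number is at least $\gamma c$, inequality \eqref{eq:general} gives that bound too, with $(1+q)c/q\le3/\beta$. Otherwise, for instance when $p\le2l$, Proposition \ref{prop} shows that the bound is false. That exponent comes from an argument of \citet{hardt}, in which two SGD runs coincide until the replaced example is sampled. An accurate inner solve depends on the whole dataset, so two runs of ME-$\A$ can separate in the first round.

\section{Conclusion}

The uniform stability of ME-$\A$ follows from one perturbation inequality for a strongly convex problem, applied to the data and the center together. It gives the convex bound, the weakly convex bound and the optimal exponent. Like the original theorem, it assumes the inner accuracy \eqref{eq:inner} and does not address the cost of attaining it.

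\appendix
\section{Proof of Theorems}\label{app}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

Let $x$ minimize $F=K(\cdot,u;S)$ and let $y$ minimize $G=K(\cdot,u';S')$. If $S$ and $S'$ agree outside position $i$, then
\[
(F-G)(w)=\frac{h(w;z_i)-h(w;z_i')}{n}+p\,\langle u'-u,w\rangle+\text{constant}.
\]
So $F-G$ is Lipschitz with constant $2L/n+p\|u-u'\|$. Adding \eqref{eq:growth} for $F$ and for $G$ gives
\[
(p-l)\|x-y\|^2\le(F-G)(y)-(F-G)(x)\le\Big(\frac{2L}{n}+p\|u-u'\|\Big)\|x-y\|.
\]
If $x\ne y$, divide by $\|x-y\|$. If $x=y$, there is nothing to prove.\qed

\subsection{Proof of Theorems \ref{thm:convex} and \ref{thm:main}}\label{app:main}

Run ME-$\A$ on neighbors $S,S'$ from the same $u^0$, and put $\delta_t=\E\|u^t_S-u^t_{S'}\|$. Then $\delta_0=0$, and by \eqref{eq:gen} it suffices to bound $L\delta_T$.

\paragraph{Step 1.} Apply the triangle inequality to \eqref{eq:update}, then use \eqref{eq:inner} for each run and Lemma \ref{lem}:
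\begin{equation}\label{eq:rec}
\delta_t\le(1-p\alpha_t)\,\delta_{t-1}+p\alpha_t\bigg(\frac{p\,\delta_{t-1}+2L/n}{p-l}+2\varepsilon(\A)\bigg)=(1+\gamma\alpha_t)\,\delta_{t-1}+b\,\alpha_t,
\end{equation}
where $b=\frac{2Lp}{(p-l)n}+2p\,\varepsilon(\A)$. If $l=0$, then $\gamma=0$, and summing over $t$ proves Theorem \ref{thm:convex}.

\paragraph{Step 2.} For Theorem \ref{thm:main}, let $a=bc/q$. Since $\gamma\alpha_t\le q/t$ and $b\alpha_t\le aq/t$, inequality \eqref{eq:rec} gives $\delta_t+a\le(1+q/t)(\delta_{t-1}+a)$. Hence
\[
\delta_T\le a\prod_{t=1}^T\Big(1+\frac qt\Big)\le a(1+q)\exp\Big(q\sum_{t=2}^T\frac1t\Big)\le a(1+q)\,T^q.
\]
Multiplying by $L$ gives \eqref{eq:general}. For $q=\beta c\le1$ we have $(1+q)c/q\le2/\beta$, and the remaining claims follow from $\beta(p-l)=p\max\{l,p-l\}$.\qed

\section{Optimality of the Exponent: Proof of Proposition \ref{prop}}

Let $W=[-\frac{L}{2l},\frac{L}{2l}]$ and $u^0=0$. Let $z$ be uniform on $\{-L/2,L/2\}$, and take
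\[
h(w;z)=-\frac l2w^2-zw.
\]
This loss is bounded, $L$-Lipschitz and $l$-weakly convex on $W$. If $\bar z$ is the sample mean, then $\gen=\E[\bar z\,u^T]$, and $w(u;S)$ is the projection of $(pu+\bar z)/(p-l)$ onto $W$. By induction, $\bar z\,u^t\ge0$ for all $t$.

\paragraph{Step 1.} Put $P_t=\prod_{k=1}^t(1+\gamma c/k)$, with $P_0=1$, and $r=(p-l)L/(2pP_T)$. We claim that
\[
u^t=\frac{\bar z}{l}\,(P_t-1)\qquad\text{whenever }|\bar z|\le r\text{ and }0\le t\le T.
\]
This holds for $t=0$. If it holds for $t-1$, then
\[
\frac{pu^{t-1}+\bar z}{p-l}=\frac{\bar z}{l}\Big(\frac{pP_{t-1}}{p-l}-1\Big).
\]
This point lies in $W$ by the choice of $r$, so it equals $w^t$. Thus $w^t-u^{t-1}=\bar zP_{t-1}/(p-l)$, and \eqref{eq:update} gives the claim for $t$.

\paragraph{Step 2.} Let $\sigma^2=\E\bar z^2=L^2/(4n)$, and note that $\E\bar z^4=(3-2/n)\sigma^4$. For $n\ge6p^2P_T^2/(p-l)^2$ we have $r^2\ge6\sigma^2$. Therefore
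\[
\gen\ge\frac{P_T-1}{l}\,\E\big[\bar z^2\mathbf 1_{\{|\bar z|\le r\}}\big]\ge\frac{P_T-1}{l}\Big(\sigma^2-\frac{3\sigma^4}{r^2}\Big)\ge\frac{L^2\,(P_T-1)}{8\,l\,n}.
\]
Finally, $\gamma c\le1$, so Bernoulli's inequality gives $1+\gamma c/k\ge(1+1/k)^{\gamma c}$. Multiplying over $k$ yields $P_T\ge(T+1)^{\gamma c}$.\qed

\end{document}
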